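\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\QuadraSHAP}{\textsc{QuadraSHAP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}

\title{Explaining a Dataset: Tight Time--Memory Bounds for $\epsilon$-Exact Shapley Values of Product Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\QuadraSHAP{} computes interventional Shapley values for models that are weighted sums of $p$ products over $d$ features. With $m_q$ quadrature nodes, it explains $N$ inputs against $n_b$ background points using $O(N\,p\,n_b\,d\,m_q)$ work and $O(d)$ words of memory. We determine how much of this cost can be removed. When the sizes are polynomial in $d$ and $p\,n_b\ge d$, every algorithm with $S$ bits of working memory must make $\tOm(N\,p\,n_b\,d^2/S)$ reads of its input. \QuadraSHAP{} is therefore optimal for its memory, up to $m_q$ and logarithmic factors. The bound uses no complexity hypothesis and allows randomization. It holds at tolerance $\epsilon=1/2$ on instances in which every prediction equals one. For $p=1$ these instances are Cox models with features in $\{-1,0,1\}$; for $p>1$ the factor functions are unrestricted. For factors in a fixed positive range we match the number of reads at every memory size. We also determine the trade-off for $p\,n_b<d$, where it jumps near $S=p\,n_b$. Rectangular matrix multiplication makes the bound tight for running time: when $N=p=n_b=d$, the optimal time is $d^{5\pm o(1)}/S$ for all $S$ from polylogarithmic to $d^{9/8}$. With unbounded memory, explaining a Cox model with $N=n_b=d$ is equivalent, up to logarithmic factors, to multiplying two $d\times d$ matrices.
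\end{abstract}

\section{Introduction}

Shapley values (SVs)~\cite{shapley,shap} are often computed for a whole dataset. Under the interventional value function, each of $N$ inputs is compared with each of $n_b$ background points, so a direct computation visits $Nn_b$ pairs. For some models this is avoidable. A linear model needs only the background mean, and for trees of bounded depth the background can be summarized once and reused for every input~\cite{zern,woodelf}.

Mohammadi et al.~\cite{quadrashap} brought a much larger family within reach: the \emph{multiplicative models}
\begin{equation}
\label{eq:model}
f(x)=\sum_{r=1}^{p}c_r\prod_{j=1}^{d}u^{(r)}_j(x_j).
\end{equation}
Examples are Cox models, log-link regression, logistic regression on the odds scale, and product-kernel machines. Their method, \QuadraSHAP{}, solves one product game for each input, component and background point, at a total cost of $O(N\,p\,n_b\,d\,m_q)$. Its blockwise implementation needs only $O(d)$ words of memory. Their error certificate makes the node count $m_q$ small and leaves the other four factors unchanged.

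We ask whether the product $N\,p\,n_b\,d$ is necessary. Counting input entries does not answer this, since the factor tables have only $p(N+n_b)d$ of them. Superlinear lower bounds for polynomial-time problems are usually derived from a hardness hypothesis, and a standard one, the Exponential Time Hypothesis, has recently been reported false~\cite{eth}. We prove an unconditional bound by accounting for memory as well as time.

The argument follows the method of Borodin and Cook~\cite{borodincook}. The closest earlier results are Abrahamson's time--space trade-offs for exact matrix products~\cite{abrahamson}. Known hardness results for SVs concern intractable model classes~\cite{tractability} or black-box access to the game~\cite{price}, and we know of no earlier superlinear lower bound for the models~\eqref{eq:model}. Appendix~\ref{app:related} compares these results and credits the tools we borrow.

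\medskip\noindent\textbf{The paper has three parts.}

\paragraph{First, we prove that \QuadraSHAP{} is nearly optimal for its memory.}
If $p\,n_b\ge d$, an algorithm with $S$ bits of memory needs $\tOm(N\,p\,n_b\,d^2/S)$ reads. At $S=\tO(d)$ this is the full product $N\,p\,n_b\,d$. Below the bound, accuracy fails almost completely. On a constant fraction of the features, the mean squared error is about $90\%$ or more of the error made by reporting zero (Proposition~\ref{prop:lower}).

\paragraph{Second, we show that additional memory buys a proportional speed-up.}
Each product game is determined, to the required accuracy, by a short summary whose entries are inner products (Proposition~\ref{prop:summary}). Two schedules for these summaries match the lower bound on reads. Over a polynomial range of memory sizes they also match it in running time (Proposition~\ref{prop:tradeoff}).

\paragraph{Third, we identify the limit when memory is unbounded.}
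Polylogarithmically many matrix products per component suffice, and for log-link models a matrix product is also necessary (Proposition~\ref{prop:mm}). For RBF kernels on binary features, the sum over components can be absorbed into the products as well (Proposition~\ref{prop:binary}). Table~\ref{tab:summary} summarizes the log-link case.

\begin{table}[h]
\centering\small
\caption{Running time for a log-link model with $N=n_b=d$. \QuadraSHAP{} takes $O(d^3m_q)$ operations. $\MM(d)$ is the time needed to multiply two $d\times d$ zero--one matrices over the integers.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Memory $S$ (bits) & Upper bound & Lower bound\\
\midrule
$\tTh(d)$, as in \QuadraSHAP{} & $\tO(d^3)$ & $\tOm(d^3)$\\
from polylogarithmic to $d^{9/8}$ & $d^{4+o(1)}/S$ & $\tOm(d^4/S)$\\
unbounded & $\tO(\MM(d))$ & $\tOm(\MM(d))$\\
\bottomrule
\end{tabular}
\end{table}

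\section{Preliminaries}

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$, and $M=p\,n_b$ for the number of component--background pairs. The symbols $\tO$, $\tOm$ and $\tTh$ hide powers of $\log d$. Throughout, $d$ is sufficiently large. All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Interventional Shapley values.}
Given background points $\tilde x^{(1)},\dots,\tilde x^{(n_b)}$, the game for an input $x$ assigns to a coalition $\cS\subseteq[d]$ the value $\frac1{n_b}\sum_b f(x_{\cS},\tilde x^{(b)}_{[d]\setminus\cS})$. For a triple $(x,r,b)$, the \emph{present} and \emph{absent} factors are $u_j=u_j^{(r)}(x_j)$ and $\tilde u_j=u_j^{(r)}(\tilde x_j^{(b)})$. Put
\[
F_j(t)=t\,u_j+(1-t)\,\tilde u_j,\qquad P(t)=\prod_{j=1}^dF_j(t).
\]
The SV of feature $i$ is then~\cite{owen,quadrashap}
\begin{equation}
\label{eq:shapley}
\phi_i(x)=\frac1{n_b}\sum_{r,b}c_r\,\phi_i^{(rb)}(x),
\qquad
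\phi_i^{(rb)}(x)=(u_i-\tilde u_i)\int_0^1\prod_{j\ne i}F_j(t)\,dt .
\end{equation}
A \emph{log-link model} is the single product $f(x)=\exp(\sum_j\beta_jx_j)$. It describes a Cox relative hazard, a Poisson mean, or logistic odds.

\paragraph{Instances and accuracy.}
An instance consists of the weights $c_r$, the $pNd$ present factors and the $p\,n_bd$ absent factors, each a rational number of $O(\log d)$ bits. An algorithm is \emph{$\epsilon$-exact} if, with probability at least $2/3$, all $Nd$ of its outputs are within $\epsilon$ of the true SVs. We fix an integer $a\ge1$ and a constant $C$ that is large enough in terms of $a$. Hidden constants may depend on both.

\begin{definition}[Regular instance]
An instance is \emph{regular} if $N,M\le d^a$, all factors lie in $[1/2,2]$, $\sum_r|c_r|\le1$, and $P(t)\le d^C$ on $[0,1]$ for every triple $(x,r,b)$.
\end{definition}

We consider regular instances and tolerances $d^{-C}\le\epsilon\le1/2$. The bound on $P$ sets the scale against which $\epsilon$ is measured. Restricting to regular instances only strengthens the lower bounds.

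\paragraph{Time and memory.}
The input is read-only and may be read in any order, any number of times. The output is write-only, and each attribution is written once, in any order. The lower bound is proved for \emph{branching programs}. Such a program is an acyclic graph with a start node. Each non-final node either reads one input entry and branches on its value, or writes one attribution. The program uses memory $S$ if it has at most $2^S$ nodes, and $T$ denotes the largest number of reads in a run. A randomized program is a distribution over such programs.

All other computation is free in this model. A polynomial-time algorithm with $S$ bits of working memory yields a program with memory $S+O(\log d)$, whose nodes are its time-stamped configurations. Our upper bounds are ordinary deterministic word-RAM algorithms.

\section{A Time--Memory Lower Bound}
\label{sec:lower}

We begin with a log-link model and $M$ background rows. The first step hides $\Theta(Md)$ random signs in the background, so that $\Theta(Nd)$ attributions become almost orthogonal linear functions of these signs. The second step shows that a small memory cannot carry enough information about such functions from one part of a run to the next.

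\subsection{From Shapley Values to a Linear Map}

A \emph{twin} with coefficient $\beta$ is a pair of features with coefficients $\beta$ and $-\beta$ that take a common value in each data point. Twins do not affect the prediction at any data point. They do affect the game, because a coalition can separate the two features. The \emph{attribution of a twin} means that of its first feature.

\begin{proposition}[Twin identity]
\label{prop:twin}
Consider a log-link model made of twins, one input and one background row. Let $\theta_j$ be the coefficient of twin $j$ times the difference between its input value and its background value. With $s=t(1-t)$, the attribution of twin $i$ is
\[
\sinh(\theta_i)\int_0^1\prod_{j\ne i}\bigl(1+4s\sinh^2(\theta_j/2)\bigr)\,dt .
\]
\end{proposition}

\paragraph{The hard instances.}
Set
\[
\ell=2a,\qquad D=\Bigl\lfloor\frac{d}{2\ell+5}\Bigr\rfloor,\qquad m=\Bigl\lfloor\frac{M}{2^{\ell+1}}\Bigr\rfloor,\qquad\beta=\ln\Bigl(1+\frac1d\Bigr),
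\]
and assume $M\ge2^{\ell+1}$. Since $D^\ell\ge N$, the inputs can be given distinct labels $\pi(x)\in[D]^\ell$. The background has one row for each $b\in[m]$ and each $\tau=(\tau_0,\dots,\tau_\ell)\in\{\pm1\}^{\ell+1}$. The data are built from four arrays of signs, $X$, $V$, $\xi$ and $Z$:
\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Twin & Coefficient & Value in input $x$ & Value in row $(b,\tau)$\\
\midrule
probe $i\in[D]$ & $\beta$ & $0$ & $\tau_0\tau_1\cdots\tau_\ell\,V_{bi}$\\
payload $j\in[D]$ & $\beta$ & $X_{xj}$ & $\tau_0\,Z_{bj}$\\
key $(g,j)\in[\ell]\times[D]$ & $\beta$ & $1$ if $j=\pi_g(x)$, else $0$ & $\tau_g\,\xi_{bgj}$\\
amplifier ($J$ copies) & $\ln2$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Here $J=O(\log d)$. All remaining features and background rows are identically zero. The arrays $X$, $V$ and $\xi$ will be fixed, and the $mD$ \emph{hidden signs} $Z_{bj}$ will be independent and uniform. Each input entry depends on at most one hidden sign, whether the input lists factors or raw feature values.

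Summing over $\tau$ cancels everything except one interaction among the probe, the payload and all $\ell$ keys. This interaction is described by the $ND\times mD$ matrix
\begin{equation}
\label{eq:A}
A_{(x,i),(b,j)}=\frac{X_{xj}\,W_{xb}\,V_{bi}}{\sqrt{mD}},
\qquad
W_{xb}=\prod_{g=1}^{\ell}\xi_{b,g,\pi_g(x)} .
\end{equation}

\begin{proposition}[Embedding]
\label{prop:embedding}
There are $J=O(\log d)$ and $\sigma\ge1$, independent of the signs, with the following properties. Every instance above is regular, and its prediction equals one at every input and background row. For all $X,V,\xi$, every input $x$ and every probe $i$,
\[
\E_Z\Bigl(\frac{\phi_i(x)}{\sigma}-(AZ)_{(x,i)}\Bigr)^2\le d^{-4}.
\]
\end{proposition}

The rows of $A$ are unit vectors, so each probe attribution has mean square $(1+o(1))\sigma^2$. This is the error of an algorithm that always reports zero.

\subsection{From a Linear Map to a Lower Bound}

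For suitable $X$, $V$ and $\xi$, the rows of $A$ are almost orthogonal. Any large set of probe attributions then stays unpredictable after one percent of the hidden signs have been read. The chance of guessing the set accurately is small enough to survive a union bound over all memory states.

\begin{proposition}[Time--memory lower bound]
\label{prop:lower}
There are a constant $\gamma>0$ and a choice of $X,V,\xi$ for which the following holds. Let $\log d\le S\le\gamma Md/\log^2d$, and put
\[
\Delta_0=
\begin{cases}
d, & S\le\gamma M/\log d,\\
\min\{d,\ M/\log d\}, & \text{otherwise.}
\end{cases}
\]
Suppose that a randomized branching program with memory $S$ and $T$ reads satisfies
\begin{equation}
\label{eq:budget}
(T+Md)\,S\le\gamma\,NMd\,\Delta_0 .
\end{equation}
Then, with probability $1-o(1)$ over $Z$ and the program, its outputs satisfy
\[
\frac1{ND}\sum_x\sum_{i\in[D]}\bigl(\widehat\phi_i(x)-\phi_i(x)\bigr)^2\ge0.9\,\sigma^2 ,
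\]
where $i$ ranges over the probes. In particular, the program is not $\frac12$-exact.
\end{proposition}

\paragraph{Several components.}
The same bound holds for any $p$ and $n_b$ with $p\,n_b=M$. Divide the $M$ rows into $p$ groups of size $n_b$. Component $r$ receives weight $1/p$, the same present factors as before, and the absent factors of group $r$. By~\eqref{eq:shapley}, the attributions are unchanged. To realize these tables by a model~\eqref{eq:model}, give each data point its own value in every coordinate and define $u_j^{(r)}$ pointwise. They are also the tables of a product-kernel machine, because a rectangular table extends to a positive definite matrix once the diagonal is large enough. In that case $T$ counts evaluations of black-box coordinate kernels. We do not claim the factor $p$ for a fixed kernel such as the RBF.

\paragraph{The role of the tolerance.}
The amplifiers only rescale the attributions. Without them, all coalition values lie in $[1/e,e]$ and the same proof applies with $\sigma\ge d^{-O(1)}$. In either form, the contribution of a single row is polynomially larger than $\sigma$, and the contributions cancel. Some such gap is unavoidable, since otherwise a small sample of the background would suffice. The instances are easy for quadrature: the certificate of~\cite{quadrashap} accepts $m_q=O(\log d)$ on them.

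\section{Matching Algorithms}

\subsection{A Short Summary of a Product Game}

For a triple $(x,r,b)$, write $\alpha_j=1-u_j/2$ and $\tilde\alpha_j=1-\tilde u_j/2$. Both lie in $[0,3/4]$. The \emph{summary} of order $K$ is the table
\begin{equation}
\label{eq:summary}
\Sigma_{gh}=\sum_{j=1}^d\alpha_j^g\,\tilde\alpha_j^h,\qquad g,h\ge0,\quad g+h\le K .
\end{equation}

\begin{proposition}[Summary]
\label{prop:summary}
For some $K=O(\log d)$, the summary of a triple in a regular instance can be converted, in $\tO(1)$ time and memory, into numbers $\mu_{gh}$ such that for every feature $i$
\begin{equation}
\label{eq:expand}
\Bigl|\phi_i^{(rb)}(x)-(\tilde\alpha_i-\alpha_i)\sum_{g+h\le K}\mu_{gh}\,\alpha_i^g\,\tilde\alpha_i^h\Bigr|\le\frac\epsilon2 .
\end{equation}
Numbers of $\tO(1)$ bits suffice throughout.
\end{proposition}

For a fixed component, \eqref{eq:summary} is a matrix product with the features as inner index. The sum of the approximations in~\eqref{eq:expand} over the background consists of matrix products with $b$ as inner index. The only other step is the conversion, and its cost per triple is polylogarithmic.

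\subsection{The Optimal Trade-Off}

An algorithm can spend its memory on running sums for the outputs, $d$ per input, or on summaries, $M$ per input. The better of these two choices is optimal.

\begin{proposition}[Optimal trade-off]
\label{prop:tradeoff}
There is a constant $C'$ such that the following holds for regular instances, $d^{-C}\le\epsilon\le1/2$ and $S\ge\log^{C'}d$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Reads.} The least worst-case number of reads of an $\epsilon$-exact algorithm with memory $S$ is
\[
\tTh\Bigl(p(N+n_b)d+\frac{NMd\,\Delta}{S}\Bigr),
\qquad
\Delta=
\begin{cases}
d, & M\ge d\ \text{ or }\ S\le M/\log^{C'}d,\\
M, & M<d\ \text{ and }\ S\ge M\log^{C'}d .
\end{cases}
\]
\item \emph{Running time.} For $S\le d$, time $\tO(NMd^2/S)$ suffices. For every fixed $\zeta\in(0,1)$ and every positive integer $k\le N$ with $k^8\le\min\{n_b,d\}$, time $\tO(NMd/k^{1-\zeta})$ suffices with memory $\tO(k\min\{d,M\})$.
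\end{enumerate}
\end{proposition}

For $N=n_b=d$ and $\log^{C'}d\le S\le d^{9/8}$, the optimal running time is therefore $p\,d^{4\pm o(1)}/S$. When $M$ is much smaller than $d$, the trade-off has a jump: a polylogarithmic increase in memory around $S=M$ divides the second term by $d/M$. In that regime $\tO(M)$ bits already give time $\tO(NMd)$.

\paragraph{Output scale.}
Attributions of a logistic model on the log-odds scale take $\tO((N+n_b)d)$ time and $\tO(1)$ memory, one feature at a time. At $N=n_b=d$ and polylogarithmic memory, moving to the odds scale raises the optimal time from $\tTh(d^2)$ to $\tTh(d^4)$.

\section{Unbounded Memory and Matrix Multiplication}

With unbounded memory each entry is read once, and arithmetic becomes the bottleneck.

\begin{proposition}[Equivalence with matrix multiplication]
\label{prop:mm}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
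\item A regular instance can be explained $\epsilon$-exactly with $\tO(p)$ integer products of zero--one matrices, of shapes $N\times d\times n_b$ and $N\times n_b\times d$, and $\tO(p(Nd+n_bd+Nn_b))$ further time.
\item If regular log-link instances with $N=n_b=d$ can be explained $\frac12$-exactly in time $T(d)$, then two $d\times d$ zero--one matrices can be multiplied over the integers in time $O(T(d))+\tO(d^2)$.
\end{enumerate}
\end{proposition}

Thus a Cox model with $N=n_b=d$ can be explained in time $d^{\omega+o(1)}$, where $\omega<2.372$ is the matrix multiplication exponent~\cite{omega}. A recent preprint reports $\omega\le9/4$~\cite{ninefourths}. A polynomially faster explainer would multiply integer matrices polynomially faster.

Part (i) treats the components one at a time. For a specific kernel this need not be best.

\begin{proposition}[Binary features]
\label{prop:binary}
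Let $f(x)=\sum_rc_r\,\kappa^{\|x-z^{(r)}\|^2}$ with $0<\kappa<1$. Suppose that all inputs, background points and centers $z^{(r)}$ lie in $\{0,1\}^d$, and that $N=p=n_b=n$. In exact arithmetic, the output of \QuadraSHAP{} with $m_q$ nodes can be computed with $2dm_q$ products of $n\times n$ matrices and $O(dm_qn^2)$ further operations. In particular, exact SVs take $d^2n^{\omega+o(1)}$ operations.
\end{proposition}

\section{Conclusion}

When $p\,n_b\ge d$, the product $N\,p\,n_b\,d$ in the cost of \QuadraSHAP{} is necessary at its memory size, up to logarithmic factors. More memory reduces the number of reads in exact proportion, until the input is read only once. For log-link models with $N=n_b=d$, the running time can be reduced to that of a matrix product and no further. These results are asymptotic: the constants are not optimized, and the algorithms have not been implemented. Three questions remain open. The optimal running time is undetermined for intermediate memory sizes beyond the range of Proposition~\ref{prop:tradeoff}(ii). The upper bounds do not cover zero or signed factors. Finally, we do not know whether the factor $p$ is necessary for the RBF kernel on real-valued features.

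\appendix

\section{Relation to Earlier Lower Bounds}
\label{app:related}

\paragraph{Shapley values.}
Van den Broeck et al.~\cite{tractability} prove $\#\mathrm P$-hardness for, among other cases, logistic regression on the probability scale. Uribarri and Matakos~\cite{price} give lower bounds for exact SVs in terms of the interaction order of the game. The working memory of path-dependent TreeSHAP is studied in~\cite{whoexplains}. Our question concerns explicitly given product games, each solvable in nearly linear time, and asks how much work many such games can share.

\paragraph{Matrix products and attention.}
Abrahamson~\cite{abrahamson} proves $TS=\Omega(n^2)$ for exact multiplication of a vector by an $n\times n$ matrix whose submatrices have large rank, and $TS=\Omega(n^4)$ for the product of three $n\times n$ matrices. Saha and Ye~\cite{sahaye} prove an I/O bound for attention that has the same shape as ours, for algorithms that compute the entries of the score matrix. The expression~\eqref{eq:attention} below resembles unnormalized attention.

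\paragraph{What is borrowed.}
Cutting a run into segments and taking a union bound over memory states is due to Borodin and Cook~\cite{borodincook}. Bounding rank through the trace and Frobenius norm of a Gram matrix is standard~\cite{alon}, as is deriving small-ball estimates from concentration~\cite{rv}. The signs $W_{xb}$ are a tabulation hash~\cite{carterwegman}. Expanding a sum of logarithms in power sums is the device of the fast multipole method~\cite{fmm}. Proposition~\ref{prop:binary} applies the star--triangle transformation of the Ising model~\cite{onsager}.

\paragraph{What is different.}
The new ingredient of the lower bound is the embedding of~\eqref{eq:A} into the SVs of a log-link model. Without the keys, $AZ$ would be the triple product $XZ^\top V$ up to scale. The matrix $A$ would then have rank at most $D^2$, however large $N$ and $M$ are. The keys use the nonlinearity of the product game to remove this limit. In addition, Lemma~\ref{lem:smallball} replaces the rank condition used for exact outputs. It tolerates errors almost as large as the outputs themselves.

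\section{Proofs}
\label{app:proofs}

\subsection*{Proof of Proposition~\ref{prop:twin}}

Let a twin have coefficient $\beta$, input value $y$ and background value $v$, so that $\theta=\beta(y-v)$. Its two linear factors are $F^\pm=te^{\pm\beta y}+(1-t)e^{\pm\beta v}$, and
\[
F^+F^-=t^2+(1-t)^2+2s\cosh\theta=1+4s\sinh^2(\theta/2).
\]
In~\eqref{eq:shapley}, every twin other than $i$ contributes this product. Twin $i$ contributes
\[
(e^{\beta y}-e^{\beta v})F^-=t(1-e^{-\theta_i})+(1-t)(e^{\theta_i}-1).
\]
The other contributions are invariant under $t\mapsto1-t$. We may therefore replace the last expression by its average under this reflection, which is $\sinh\theta_i$. \qed

\subsection*{Proof of Proposition~\ref{prop:embedding}}

The twins use $2(\ell+2)D+2J\le d$ features, and the unused features have all factors equal to one. All factors lie in $[1/2,2]$, and all predictions equal one. Since $\sinh\beta\le1/d$, the previous proof gives $P(t)\le(9/8)^J(1+d^{-2})^d$. The instances are therefore regular for $J=O(\log d)$ and $C$ large enough.

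\paragraph{One row.}
Put $\lambda(t)=\frac12\ln(1+4s\sinh^2\beta)$, so that $0\le\lambda\le d^{-2}$. Consider a twin with coefficient $\beta$, input value $y$ and background value $v=\pm1$. If $y=\pm1$, it contributes $e^{\lambda(1-yv)}$ to the product in Proposition~\ref{prop:twin}. If $y=0$, it contributes $1+4s\sinh^2(\beta/2)$, whatever the sign of $v$. Each amplifier contributes $1+s/2$.

Every input has exactly $D+\ell$ nonzero twins. Hence there is a function $\rho(t)\ge(1+s/2)^J$, independent of all indices and signs, such that the attribution of probe $i$ against row $(b,\tau)$ is
\begin{equation}
\label{eq:attention}
-\tau_0\cdots\tau_\ell\,V_{bi}\sinh\beta\int_0^1\rho\,
\exp\Bigl(-\lambda\Bigl[\tau_0z_{xb}+\sum_{g=1}^{\ell}\tau_g\,\xi_{b,g,\pi_g(x)}\Bigr]\Bigr)dt,
\end{equation}
where $z_{xb}=\sum_jX_{xj}Z_{bj}$. The zero rows contribute nothing to a probe, because $\theta_i=0$ for them.

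\paragraph{Summing over $\tau$.}
We have $\sum_{\tau_g=\pm1}\tau_ge^{-\lambda\tau_gw}=-2\sinh(\lambda w)$ for every $w$. Apply this to each of the $\ell+1$ signs, and recall that $\ell$ is even. Averaging~\eqref{eq:attention} over the background gives
\[
\phi_i(x)=\frac{2^{\ell+1}\sinh\beta}{M}\sum_{b=1}^mV_{bi}W_{xb}\int_0^1\rho\,\sinh^\ell(\lambda)\sinh(\lambda z_{xb})\,dt .
\]
Define
\[
I_0=\int_0^1\rho\,\lambda\sinh^\ell\lambda\,dt,\qquad
\psi(z)=\frac1{I_0}\int_0^1\rho\,\sinh^\ell(\lambda)\sinh(\lambda z)\,dt,
\]
and $\sigma=2^{\ell+1}I_0\sqrt{mD}\,\sinh(\beta)/M$. Then
\begin{equation}
\label{eq:residual}
\frac{\phi_i(x)}\sigma-(AZ)_{(x,i)}=\frac1{\sqrt{mD}}\sum_{b=1}^mV_{bi}W_{xb}\bigl(\psi(z_{xb})-z_{xb}\bigr).
\end{equation}

\paragraph{The nonlinear remainder.}
The value $\psi(z)$ is a weighted average over $t$ of $\sinh(\lambda z)/\lambda$. For $|z|\le D$ we have $|\lambda z|\le1/d$. The inequality $|\sinh w-w|\le|w|^3$ for $|w|\le1$ then gives $|\psi(z)-z|\le|z|/d^2$. The terms in~\eqref{eq:residual} are independent across $b$, and they have mean zero because $\psi$ is odd. Since $\E z_{xb}^2=D$, the mean square of~\eqref{eq:residual} is at most $d^{-4}$.

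\paragraph{The scale.}
On $[1/4,3/4]$ we have $\lambda=\Omega(d^{-2})$ and $\rho\ge(35/32)^J$. Thus $\sigma=\Omega\bigl(d^{-2\ell-3-a}(35/32)^J\bigr)$, which is at least one for some $J=O(\log d)$. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

Set $L=(4a+6)\ln d$ and $\delta=1/100$. For $k\ge1$, define $\varrho(k)$ by
\begin{equation}
\label{eq:rank}
\frac1{\varrho(k)}=\frac1k+\frac{L\min\{k,D\}}{km}+\frac{L^2}{mD}.
\end{equation}
We write $A_O$ for the restriction of $A$ to a set $O$ of rows, and $A_{O,U}$ for its further restriction to a set $U$ of columns.

\begin{lemma}[Almost orthogonal rows]
\label{lem:gram}
There are $X,V,\xi$ such that $\|A_OA_O^\top\|_F^2\le k^2/\varrho(k)$ for every $k$ and every set $O$ of $k$ rows.
\end{lemma}

\begin{proof}
The inner product of rows $(x,i)$ and $(x',i')$ is
\[
\Bigl(\frac1D\sum_jX_{xj}X_{x'j}\Bigr)\Bigl(\frac1m\sum_bW_{xb}W_{x'b}V_{bi}V_{bi'}\Bigr).
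\]
Choose all signs independently and uniformly. If $x\ne x'$, the first bracket is an average of $D$ independent uniform signs. If $(x,i)\ne(x',i')$, the second is an average of $m$ independent uniform signs. Indeed, different values of $b$ use disjoint variables, and some variable occurs exactly once in each term because the labels $\pi(x)$ are distinct.

By Hoeffding's inequality, the square of an average of $n$ such signs exceeds $L/n$ with probability at most $2e^{-L/2}=2d^{-2a-3}$. There are at most $2d^{2a+2}$ brackets, so some choice of signs satisfies all these bounds at once. For this choice, the squared inner product of two distinct rows is at most $L/m$ if $x=x'$, and at most $L^2/(mD)$ otherwise. The set $O$ has at most $k\min\{k,D\}$ ordered pairs of the first kind and at most $k^2$ of the second. The diagonal contributes $k$. Adding the three contributions gives the claim.
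\end{proof}

Fix these signs. We use Talagrand's inequality in the following form~\cite[Theorem~6.6]{talagrand}. If $\Phi$ is convex and $\nu$-Lipschitz for the Euclidean norm, and $Z$ is a vector of independent uniform signs, then for all $w>0$
\begin{equation}
\label{eq:talagrand}
\Pr\bigl[|\Phi(Z)-\operatorname{med}\Phi|\ge w\bigr]\le4\exp\bigl(-w^2/(16\nu^2)\bigr).
\end{equation}
Integrating this bound gives $\E(\Phi-\operatorname{med}\Phi)^2\le64\nu^2$.

\begin{lemma}[Unread signs]
\label{lem:smallball}
Let $O$ be a set of $k$ rows with $\varrho(k)\ge256/\delta^3$, and let $U$ be a set of at least $(1-\delta)mD$ columns. Then, for every $y\in\R^O$,
\[
\Pr\bigl[\|A_{O,U}Z_U-y\|\le(1-3\delta)\sqrt k\bigr]\le4\exp\bigl(-\delta^3\varrho(k)/64\bigr).
\]
\end{lemma}

\begin{proof}
Let $H=A_{O,U}A_{O,U}^\top$. All entries of $A$ have modulus $(mD)^{-1/2}$, so $\operatorname{tr}H\ge(1-\delta)k$. Since $0\preceq H\preceq A_OA_O^\top$, the ordered eigenvalues of $H$ are at most those of $A_OA_O^\top$. Hence $\|H\|_F^2\le k^2/\varrho(k)$.

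Put $\nu^2=k/(\delta\varrho(k))$. The eigenvalues of $H$ above $\nu^2$ sum to at most $\|H\|_F^2/\nu^2\le\delta k$. Let $\Pi$ be the orthogonal projection onto the remaining eigenspaces, and define
\[
\Phi(Z_U)=\|\Pi(A_{O,U}Z_U-y)\|\le\|A_{O,U}Z_U-y\| .
\]
This function is convex and $\nu$-Lipschitz, and
\[
\E\,\Phi^2=\operatorname{tr}(\Pi H)+\|\Pi y\|^2\ge(1-2\delta)k .
\]
By the triangle inequality in $L^2$, $\operatorname{med}\Phi\ge(1-2\delta)\sqrt k-8\nu$. The assumption on $\varrho(k)$ gives $8\nu\le\delta\sqrt k/2$. The claim now follows from~\eqref{eq:talagrand} with $w=\delta\sqrt k/2$.
\end{proof}

\paragraph{Choosing $k$.}
Let $S'=64S/\delta^3$. Take
\[
k=\begin{cases}
\lceil3S'\rceil, & S\le\gamma M/\log d,\\
\lceil3S'\max\{1,LD/m\}\rceil, & \text{otherwise.}
\end{cases}
\]
Recall that $m=\Theta(M)$ and $D=\Theta(d)$. For small enough $\gamma$, each term in~\eqref{eq:rank} is at most $1/(3S')$. For the first term this is immediate. The second is at most $L/m$, which suffices in the first case, and at most $LD/(km)$, which suffices in the second. For the third we use $S\le\gamma Md/\log^2d$. Thus $\varrho(k)\ge S'\ge256/\delta^3$. Moreover $k=O(Sd/\Delta_0)$, with a constant that does not depend on $\gamma$.

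\paragraph{One segment.}
By averaging, it suffices to treat a deterministic program. Let $h=\lfloor\delta mD\rfloor$. The \emph{segment} from a node follows the program until it has made $h$ reads, has written $k$ probe attributions, or halts. Call the segment \emph{full} if it writes $k$ distinct probe attributions, and let $O$ be their index set. Call a full segment \emph{accurate} if $\|\widehat\phi_O/\sigma-A_OZ\|\le(1-3\delta)\sqrt k$.

Fix a node, and start the program there on a uniformly random $Z$, whether or not the actual run on $Z$ visits that node. Condition on the path taken by the segment. This fixes at most $h$ hidden signs, as well as $O$ and $\widehat\phi_O$. The other hidden signs remain independent and uniform. Apply Lemma~\ref{lem:smallball}, absorbing $\widehat\phi_O/\sigma$ and the contribution of the fixed signs into $y$. The segment is full and accurate with probability at most $4e^{-S}$. There are at most $2^S$ nodes. With probability at least $1-4(2/e)^S=1-o(1)$, no node starts a full and accurate segment.

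\paragraph{The whole run.}
Cut the actual run into consecutive segments. Every segment that is not full, except possibly the last, makes $h$ reads. By~\eqref{eq:budget}, the number of probe attributions written in such segments is at most
\[
k\Bigl(\frac Th+1\Bigr)=O\Bigl(\frac{Sd}{\Delta_0}\cdot\frac{T+Md}{Md}\Bigr)=O(\gamma Nd).
\]
This is at most $\delta ND$ when $\gamma$ is small enough. All other probe attributions are written in full segments. Restricting all vectors to the probes, we obtain with probability $1-o(1)$ that
\[
\|\widehat\phi/\sigma-AZ\|^2\ge(1-\delta)(1-3\delta)^2ND>0.93\,ND .
\]
By Proposition~\ref{prop:embedding} and Markov's inequality, $\|\phi/\sigma-AZ\|^2\le ND/d^2$ with probability at least $1-d^{-2}$. The triangle inequality gives $\|\widehat\phi-\phi\|^2\ge0.9\,\sigma^2ND$. Since $\sigma\ge1$, some attribution then has error above $1/2$. \qed

\subsection*{Proof of Proposition~\ref{prop:summary}}

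Put $y_j(t)=t\alpha_j+(1-t)\tilde\alpha_j\in[0,3/4]$. Then $F_j=2(1-y_j)$, and
\[
\phi_i^{(rb)}(x)=(\tilde\alpha_i-\alpha_i)\int_0^1\frac{P(t)}{1-y_i(t)}\,dt .
\]
Let $G=d^C$ and $\eta=\epsilon/(40G)$, and choose $K=O(\log d)$ with $4d(3/4)^K\le\eta$. Define
\[
Q(t)=d\ln2-\sum_{j=1}^d\sum_{n=1}^K\frac{y_j(t)^n}{n},
\qquad
R_i(t)=\sum_{n=0}^Ky_i(t)^n .
\]
Bounding the tails by geometric series gives
\[
|Q-\ln P|\le\eta,\qquad|e^Q-P|\le2\eta G,\qquad\Bigl|R_i-\frac1{1-y_i}\Bigr|\le\eta,\qquad0\le R_i\le4 .
\]
By the binomial theorem, the summary determines the polynomial $Q$. Each $y_j$ is affine and nonnegative on $[0,1]$, so $Q$ is concave there. Also $|Q'|\le3d$.

Consider the grid of spacing $1/(3d)$ in $[0,1]$. By concavity, the grid points with $Q\ge\ln\eta-1$ are consecutive. Let $I$ be their convex hull, possibly empty. One binary search finds the maximum of $Q$ on the grid, and two more find the ends of $I$. Every point outside $I$ is within one step of a grid point outside $I$, so $e^Q\le\eta$ there. On $I$ we have $\ln\eta-1\le Q\le\ln G+1$. On this range, a Taylor polynomial $\mathcal E$ of degree $O(\log d)$ approximates the exponential within $\eta$.

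Let $\widetilde P=\mathcal E(Q)$ on $I$ and $\widetilde P=0$ elsewhere. Then $|\widetilde P-P|\le3\eta G$ on $[0,1]$. Set
\[
\mu_{gh}=\binom{g+h}{g}\int_It^g(1-t)^h\,\mathcal E(Q(t))\,dt .
\]
These are integrals of explicit polynomials of degree $O(\log^2d)$, so they take $\tO(1)$ operations. By the binomial theorem, $\sum_{g+h\le K}\mu_{gh}\alpha_i^g\tilde\alpha_i^h=\int_0^1\widetilde PR_i\,dt$. The error in~\eqref{eq:expand} is therefore at most $4\cdot3\eta G+G\eta<\epsilon/3$.

It remains to bound the bit lengths. Round the factors and the constants $d\ln2$ and $\ln\eta$ to $O(\log d)$ binary places. A relative change of $w\le1/d$ in each factor changes $\phi_i^{(rb)}$ by $O(dGw)$. After this rounding, the summary and the $\mu_{gh}$ are computed exactly, as rationals of $\tO(1)$ bits. Finally round the $\mu_{gh}$ to $O(\log d)$ places. With enough places, these roundings add at most $\epsilon/6$. \qed

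\subsection*{Proof of Proposition~\ref{prop:tradeoff}}

\paragraph{Lower bound.}
We first show that $T=\Omega(p(N+n_b)d)$. Take $c_r=1/p$, put $J=O(\log d)$ amplifier twins in every component, and set all other factors to one. Every other feature then has attribution zero. Changing a single present or absent factor of such a feature to $2$ keeps the instance regular. It gives some attribution of that feature a modulus of at least $M^{-1}\int_0^1(1+s/2)^Jdt$, which exceeds one for a suitable $J$. No output is within $1/2$ of both values. On the unchanged instance, a $\frac12$-exact algorithm must therefore read each of these $p(N+n_b)(d-2J)$ entries with probability at least $1/3$.

If $S>\gamma Md/\log^2d$ or $M<2^{\ell+1}$, the second term in (i) is $\tO(Nd)$ and we are done. Otherwise Proposition~\ref{prop:lower}, extended to $p$ components as in Section~\ref{sec:lower}, gives $T+Md\ge\gamma NMd\Delta_0/S$. In both cases of (i) we have $\Delta_0\ge\Delta/\log d$. Since $Md=O(T)$, the lower bound follows.

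\paragraph{Two schedules.}
Both schedules sum the approximations~\eqref{eq:expand} with the weights $c_r/n_b$, rounded to $O(\log d)$ places. Since $\sum_r|c_r|\le1$, the result is $\epsilon$-exact.

\emph{Schedule A} keeps running sums for $k$ inputs and $d'$ features, in memory $\tO(kd')$. For each pair $(r,b)$ it scans all $d$ features to form $k$ summaries, converts them, and updates the sums. For $S\le d$, take $k=1$ and $d'=\tTh(S)$. There are $\tO(Nd/S)$ groups of outputs, each taking time $\tO(Md)$. This proves the first claim of (ii), and it also gives the bound in (i) for $S=\tO(d)$. For larger $S$, take $d'=d$ and $k=\min\{N,\tTh(S/d)\}$, and cache the $kd$ present factors of the current component. A group then needs $O(Md+pkd)$ reads. The total is $\tO(p(N+n_b)d+NMd^2/S)$.

\emph{Schedule B} keeps all $kM$ summaries of $k$ inputs, in memory $\tO(kM)$. A first pass over the features builds the summaries, which are then converted. A second pass computes and writes the $k$ attributions of each feature in turn. Each pass reads $M+pk$ factors per feature. For $S\ge M\log^{C'}d$, take $k=\min\{N,\tTh(S/M)\}$. The total is $\tO(p(N+n_b)d+NM^2d/S)$ reads. This completes (i).

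\paragraph{Running time.}
Coppersmith~\cite{coppersmith} proved that, for every $\zeta>0$, an $n\times n^{0.29}$ matrix can be multiplied by an $n^{0.29}\times n$ matrix by a bilinear algorithm with $O(n^{2+\zeta})$ operations. The exponent of a matrix product is unchanged when its three dimensions are permuted. Hence a $k\times k^4$ matrix can be multiplied by a $k^4\times k^4$ matrix in time and memory $\tO(k^{8+\zeta})$, when the entries are integers of $\tO(1)$ bits.

Use Schedule A with $d'=d$ if $d\le M$, and Schedule B otherwise. Within each component, process the background points and the features in runs of $k^4$. A \emph{tile} consists of $k$ inputs, $k^4$ background points and $k^4$ features. Its contribution to the summaries~\eqref{eq:summary} is given by $O(K^2)$ products of the shape above. Up to the weight $c_r/n_b$, its contribution to the outputs is
\begin{equation}
\label{eq:back}
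\sum_{g+h\le K}\Bigl(\alpha_{xi}^{g}\sum_b\mu_{gh}(x,b)\,\tilde\alpha_{bi}^{h+1}-\alpha_{xi}^{g+1}\sum_b\mu_{gh}(x,b)\,\tilde\alpha_{bi}^{h}\Bigr),
\end{equation}
which takes another $O(K^2)$ products of the same shape. There are $O(NMd/k^9)$ tiles, so the products take time $\tO(NMd/k^{1-\zeta})$. The conversions take $\tO(NM)$, which is no larger. The additional workspace is $\tO(k^9)$, and $k^9\le k\min\{d,M\}$. \qed

\subsection*{Proof of Proposition~\ref{prop:mm}}

\paragraph{Part (i).}
For each component, evaluate~\eqref{eq:summary} and~\eqref{eq:back} on a single tile containing all inputs, background points and features. This takes $O(K^2)$ products of the two stated shapes, with fixed-point entries of $\tO(1)$ bits. Splitting the entries by sign and binary digit reduces each product to $\tO(1)$ zero--one products.

\paragraph{Part (ii).}
Let $D=\lfloor d/5\rfloor$. A $d\times d$ zero--one product reduces to $O(1)$ products of $D\times D$ sign matrices and $O(d^2)$ further operations. It therefore suffices to compute $XZ^\top$ for $X,Z\in\{\pm1\}^{D\times D}$.

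Use $D$ payload twins, $D$ probe twins and $J$ amplifiers, with coefficients as in Section~\ref{sec:lower}. Input $x$ has payload $X_x$ and is zero elsewhere. Background row $b$ has payload $Z_b$, value one on probe $b$ and on the amplifiers, and value zero elsewhere. Add zero features, inputs and rows until $N=n_b=d$. Only row $b$ contributes to probe $b$. By Proposition~\ref{prop:twin}, the attribution of that probe is
\[
-\frac{\sinh\beta}{d}\int_0^1(1+s/2)^J\,(1+4s\sinh^2\beta)^{h}\,dt,
\qquad h=\frac{D-(XZ^\top)_{xb}}2 .
\]
This is strictly decreasing in $h\in\{0,\dots,D\}$, with gaps $\Omega(d^{-4}(35/32)^J)$. For some $J=O(\log d)$ the gaps are at least $2$ and the instance is regular. By Proposition~\ref{prop:summary}, the $D+1$ possible values can be tabulated within $1/4$ in time $\tO(d^2)$. The table entry nearest to a $\frac12$-exact output then identifies $h$, and hence $(XZ^\top)_{xb}$. For a randomized explainer, repeat each call $O(1)$ times and take entrywise medians. \qed

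\subsection*{Proof of Proposition~\ref{prop:binary}}

Fix a quadrature node $t\in(0,1)$, and put $g=t+(1-t)\kappa$ and $h=t\kappa+1-t$. For bits $x_j$, $\tilde x_j$ and $z_j$, the factor $F_j(t)$ takes four values. It is $1$ if all three bits agree, $g$ if only $\tilde x_j$ differs, $h$ if only $x_j$ differs, and $\kappa$ if only $z_j$ differs. Checking these four cases gives
\[
F_j(t)=\Bigl(\frac{gh}{\kappa}\Bigr)^{|x_j-\tilde x_j|/2}\Bigl(\frac{g\kappa}{h}\Bigr)^{|\tilde x_j-z_j|/2}\Bigl(\frac{h\kappa}{g}\Bigr)^{|x_j-z_j|/2}.
\]
Hence $\prod_{j\ne i}F_j(t)=\mathbf A_{xb}\mathbf B_{br}\mathbf C_{xr}$ for three $n\times n$ matrices. Their entries depend only on pairwise Hamming distances with coordinate $i$ removed, so the matrices for all $i$ can be formed in $O(dn^2)$ operations.

The prefactor in~\eqref{eq:shapley} is $c_ru_i-c_r\tilde u_i$. Its first term depends only on $(x,r)$ and can be absorbed into $\mathbf C$. Its second depends only on $(b,r)$ and can be absorbed into $\mathbf B$. Each of the two resulting sums has the form
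\[
\sum_{b,r}\mathbf A_{xb}\mathbf B_{br}\mathbf C_{xr}=\sum_r(\mathbf A\mathbf B)_{xr}\,\mathbf C_{xr},
\]
which takes one matrix product for all $x$ together. This gives $2d$ products per node. The integrands have degree at most $d-1$, so $\lceil d/2\rceil$ Gauss--Legendre nodes give the exact SVs. \qed

\end{document}
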